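# ESTIMATING THE LINK PARAMETER OF A NONPARAMETRIC GARCH MODEL WHEN THE NEWS IMPACT FUNCTION IS ROUGH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $Y_t=\sigma_t\xi_t$, $\sigma_t^2=g(Y_{t-1})+\beta\sigma_{t-1}^2$ with an unknown news impact function $g$, and show that estimation of $\beta$ at the parametric rate has no positive smoothness threshold. The innovations are i.i.d., with a smooth positive density and more than four moments. The function $g$ is nonconstant, bounded away from zero, and has a quadratic envelope that ensures strict stationarity. The returns may have infinite variance. If the innovation density is known and satisfies a condition on its Mellin transform, as the normal and Student densities do, a closed form estimator is root-$n$ consistent and asymptotically normal for every such measurable $g$. If the density is unknown, a second estimator has these properties whenever $g$ satisfies a weighted Hölder condition of some positive order, however small. This estimator needs a known positive lower bound for that order and for the order of some finite moment of the returns.

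*Key words and phrases:* Additive Models; Errors-in-Variables; GARCH Models; Higher Order Orthogonality; Mellin Transform; News Impact Function; Semiparametric Estimation.

*Short title.* GARCH Models with Rough News Impact

## 1 INTRODUCTION

The partially nonparametric model of Engle and Ng (1993) separates the immediate effect of a return on volatility from the speed at which that effect dies out. It reads

$$Y_t=\sigma_t\xi_t,\qquad \sigma_t^2=g(Y_{t-1})+\beta\sigma_{t-1}^2, \tag{1}$$

where the innovations $\xi_t$ are i.i.d. with density $f$ and $E\xi_t^2=1$, the function $g$ is unknown, and $0<\beta<1$. With $\mathcal F_t$ generated by $Y_t,Y_{t-1},\ldots$, this is an additive model whose components are linked by $\beta$:

$$E(Y_t^2\mid\mathcal F_{t-1})=\sigma_t^2=\sum_{j=1}^\infty\beta^{j-1}g(Y_{t-j}). \tag{2}$$

Carroll, Härdle and Mammen (1999) treated a version of (2) with finitely many lags and a four times differentiable $g$. They found that $\beta$ can be estimated at the rate $n^{-1/2}$ without undersmoothing, because the link cancels the leading smoothing bias. Linton and Mammen (2005) obtained this rate with infinitely many lags and studied efficiency. They assume two derivatives of $g$ and at least four moments of the returns, although their least squares theory does not need independent innovations. Related estimators for smooth $g$ are given by Yang (2006) and Wang, Feng, Song and Yang (2012). For fully nonparametric recursions, see Meister and Kreiss (2016) and Deng, Shen and Chan (2026).

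We ask how far the cancellation goes. Must $g$ be well estimable for $\beta$ to be?

There is reason to expect so. An orthogonal estimating equation usually leaves a bias of order $\|\widehat g-g\|^2$. For quadratic functionals the parametric rate is lost below Hölder order $1/4$ (Bickel and Ritov, 1988), and without smoothness it can fail despite positive information (Ritov and Bickel, 1990). In regression, a smooth design can compensate for a rough regression function (Robins, Li, Tchetgen Tchetgen and van der Vaart, 2008). In (2), however, the design is generated by $g$, and the joint density of the lags inherits its roughness.

Nevertheless there is no threshold. Assume the stationarity and regularity Conditions (A) in the appendix, which require smoothness of $f$ but none of $g$.

* If $f$ is known and satisfies the Mellin Condition (B), then $\beta$ has a root-$n$ asymptotically normal estimator for every measurable $g$ (Theorem 1).
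* For normal innovations, the rate is uniform over all measurable $g$ between two positive constants, provided $\beta$ stays away from $0$ and $1$ and $\mathrm{Var}(\sigma_t^2)$ stays away from zero (Theorem 2).
* If $f$ is unknown, root-$n$ asymptotic normality is attained under Condition (C). This asks for Hölder continuity of order $s$ and $E\sigma_t^{2s}<\infty$, for a known but arbitrarily small $s>0$ (Theorems 3 and 4).

Several ingredients have precedents. The first method uses a scale version of the identity of Stein (1981), and partialling out (Robinson, 1988) with density weights (Powell, Stock and Stoker, 1989). Exact removal of a nuisance parameter is also the aim of functional differencing (Bonhomme, 2012).

The second method is related to higher order orthogonality; see Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2026). Jin, Mackey and Syrgkanis (2025) build such corrections from estimated cumulants in the partially linear model. Closest is Evdokimov and Zeleneev (2026), who estimate the moments of a small measurement error jointly with the parameter of interest, and we borrow that idea. Our error is generated by a fitted recursion, depends on the instruments, and is convolved with an unknown density. The new points are the two link identities of Section 2 and the proofs that they identify all the parameters involved.

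Section 2 constructs the estimators. Section 3 has the theory for known $f$, Section 4 gives examples, and Section 5 treats unknown $f$. Assumptions and proofs are collected in the appendix.

## 2 THE METHODS

We observe $Y_1,\ldots,Y_n$ from the stationary solution of (1). Put

$$X_t=\log Y_t^2,\qquad v_t=\log\sigma_t^2,\qquad \epsilon_t=\log\xi_t^2,\qquad I_t^\pm=\mathbf 1(\pm Y_t>0),$$

so that $X_t=v_t+\epsilon_t$. On $\{I_t^\pm=1\}$, the variable $\epsilon_t$ has subdensity $\varphi_\pm(x)=\frac12e^{x/2}f(\pm e^{x/2})$, and $g(Y_t)=g_\pm(X_t)$ with $g_\pm(x)=g(\pm e^{x/2})$.

We write $\widetilde p(\lambda)=\int e^{i\lambda x}p(x)\,dx$, $\Phi$ for the standard normal law, and $\mathbb P_n$ for an average over $t$. Let $\kappa$ be even and infinitely differentiable, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Let $K$ be the kernel with $\widetilde K=\kappa$, and $K_h=h^{-1}K(\cdot/h)$. The bandwidth is $h=n^{-\rho}$. Estimators are set to zero where they are undefined.

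### 2.1 A Method Based on an Exact Link

Here $f$ is known, and we write $I_t=I_t^+$ and $\varphi=\varphi_+$. For an $\mathcal F_{t-1}$-measurable instrument $Z_{kt}$, let

$$p_k(x)=E\{Z_{kt}\varphi(x-v_t)\},\qquad q_k(x)=E\{Z_{kt}\sigma_t^2\varphi(x-v_t)\},$$

and let $a_k$ be the density of the measure $E(Z_{kt}I_tY_{t+1}^2;\,X_t\in dx)$. By (1),

$$a_k=g_+p_k+\beta q_k. \tag{3}$$

Two instruments eliminate $g$:

$$a_kp_l-a_lp_k=\beta\,(q_kp_l-q_lp_k). \tag{4}$$

Whatever $g$ is, $p_k$ and $q_k$ are as smooth as $\varphi$. Each product in (4) therefore has at most one rough factor.

The function $q_k$ involves the unobserved volatility, but this can be removed exactly. Put $c(\lambda)=E(I_te^{i\lambda\epsilon_t})/E(I_te^{(1+i\lambda)\epsilon_t})$. Then

$$c(\lambda)\,E(I_tY_t^2e^{i\lambda X_t}\mid\mathcal F_{t-1})=\sigma_t^2\,E(I_te^{i\lambda X_t}\mid\mathcal F_{t-1}). \tag{5}$$

Thus $\widetilde p_k$, $\widetilde a_k$ and $\widetilde q_k$ have the unbiased estimates

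$$\widehat p_k(\lambda)=\mathbb P_n(Z_{kt}I_te^{i\lambda X_t}),\qquad \widehat a_k(\lambda)=\mathbb P_n(Z_{kt}I_tY_{t+1}^2e^{i\lambda X_t}),$$

$$\widehat q_k(\lambda)=c(\lambda)\,\mathbb P_n(Z_{kt}I_tY_t^2e^{i\lambda X_t}),$$

where the averages run over $5+\log n<t<n$.

Let $\mathcal R_1,\mathcal R_2,\ldots$ list all bounded half-open rectangles with rational vertices, in all dimensions $\geq6$. By inserting empty sets we arrange that $\mathcal R_k\subset[-k,k]^{j_k}$ with $6\le j_k\le k+5$. Take $Z_{kt}=\mathbf 1\{(Y_{t-1},\ldots,Y_{t-j_k})\in\mathcal R_k\}$. For $k,l\le\log n$, put

$$\widehat N_{kl}(\omega)=\frac1{2\pi}\int\kappa(h\lambda)\{\widehat a_k(\omega-\lambda)\widehat p_l(\lambda)-\widehat a_l(\omega-\lambda)\widehat p_k(\lambda)\}\,d\lambda. \tag{6}$$

Define $\widehat D_{kl}$ in the same way with $\widehat q$ in place of $\widehat a$, and set all other entries to zero. With the inner product

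$$\langle N,D\rangle=\mathrm{Re}\sum_{k,l}2^{-k-l}\int N_{kl}\overline{D_{kl}}\,d\Phi,$$

least squares applied to (4) gives

$$\widehat\beta_{LS}=\langle\widehat N,\widehat D\rangle/\|\widehat D\|^2. \tag{7}$$

Neither $g$ nor $\sigma_t$ is estimated.

### 2.2 A Method for Error-Prone Volatilities

When $f$ is unknown we use a multiplicative link. Let $F_b(v)=\exp(-be^v)$. Then $F_1(v_{t+1})=e^{-g(Y_t)}F_\beta(v_t)$, so that for any bounded instrument $Z_t$,

$$E\{Z_tI_t^\pm e^{i\omega X_t}F_1(v_{t+1})\}=\int e^{i\omega x}e^{-g_\pm(x)}E\{Z_tF_\beta(v_t)\varphi_\pm(x-v_t)\}\,dx. \tag{8}$$

The factor $e^{-g_\pm}$ is common to all instruments and cancels from cross products. To use (8) we must estimate $\varphi_\pm$ and smooth functions of $v_t$ with very small bias.

Let $L=\lceil(\log n)^2\rceil$ and $n_0=\lfloor n/\log n\rfloor$. From $Y_1,\ldots,Y_{n_0}$ we compute pilot estimates $\bar\beta$ and $\bar g$, and a set $\mathcal G$ on which $\bar g$ is to be used; see Section 2.3. The averages below run over $n_0+2L<t<n$. Put $S_t=\mathbf 1(Y_{t-1},\ldots,Y_{t-L}\in\mathcal G)$. On $\{S_t=1\}$, let

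$$\bar v_t=\log\sum_{j=1}^L\bar\beta^{j-1}\bar g(Y_{t-j}),\qquad u_t=v_t-\bar v_t,\qquad W_t=X_t-\bar v_t=u_t+\epsilon_t.$$

We regard $u_t$ as a measurement error. It tends to zero, but possibly far more slowly than $n^{-1/4}$.

Fix an integer $R\ge2$, and let $[\,\cdot\,]_R$ denote truncation of a formal power series at degree $R$. Consider polynomials

$$m(z)=1+m_2z^2+\cdots+m_Rz^R,\qquad M(z)=M_0+M_1z+\cdots+M_Rz^R.$$

They stand for the moment series of the centered error and of $W_t$. For smooth $F$, put

$$\mathcal D_tF=\sum_{j=0}^Rc_{tj}F^{(j)}(\bar v_t),\qquad\text{where}\quad\sum_{j=0}^Rc_{tj}z^j=[e^{zW_t}m(z)/M(z)]_R. \tag{9}$$

At the correct $m$ and $M$, the conditional mean of $\mathcal D_tF$ is a Taylor polynomial for $F(v_t)$, apart from two normalizations that do not affect $\beta$. See (18) in the appendix.

Suppressing the sign $\pm$, define

$$\begin{aligned}
\widehat A_\tau(\omega)&=\mathbb P_n\big(S_tS_{t+1}I_t\,e^{i\omega X_t+i\tau\bar v_t}\,\mathcal D_{t+1}F_1\big),\\
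\widehat B_\tau(\lambda)&=\mathbb P_n\big\{S_t\,e^{i\tau\bar v_t}\,\mathcal D_t(F_b\,e^{i\lambda\,\cdot})\big\},\\
\widehat C(\lambda)&=[1/m]_R(i\lambda)\;\mathbb P_n\big(S_tI_te^{i\lambda W_t}\big).
\end{aligned}$$

With $\theta=(b,m_2,\ldots,m_R)$, the cross product for the instruments $e^{i\tau\bar v_t}$ and $1$ is

$$\widehat\Psi(\theta,M)=\frac1{2\pi}\int\kappa(h\lambda)\,\widehat C(\lambda)\{\widehat A_\tau(\omega-\lambda)\widehat B_0(\lambda)-\widehat A_0(\omega-\lambda)\widehat B_\tau(\lambda)\}\,d\lambda. \tag{10}$$

As a function of $(\pm,\tau,\omega)$, it lies in the real Hilbert space with norm $\|\Psi\|^2=\sum_\pm\iint|\Psi|^2\,d\Phi(\tau)\,d\Phi(\omega)$.

Let $\widehat M(z)=[\mathbb P_n(S_te^{zW_t})]_R$. Let $\widehat\theta$ minimize $\|\widehat\Psi(\theta,\widehat M)\|$ over the closed ball with center $(\bar\beta,0,\ldots,0)$ and radius $1/\log n$. Its first coordinate is the estimator $\widehat\beta_{EIV}$.

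### 2.3 The Pilot Fit

A crude pilot suffices. With $s$ from Condition (C), let $T=n^{s^2/240}$ and $\chi_t=\mathbf 1(|Y_{t-1}|,\ldots,|Y_{t-L}|\le T)$. Let $(\bar\beta,\bar g)$ minimize

$$\sum_{L<t\le n_0}\chi_t\Big\{Y_t^2-\sum_{j=1}^Lb^{j-1}G(Y_{t-j})\Big\}^2 \tag{11}$$

over $0\le b\le1-(\log n)^{-1/2}$ and over functions $G:[-T,T]\to[T^{-1},T^3]$ with $|G(y)-G(y')|\le T^3|y-y'|^s$.

Divide $[-T,T]$ into $k_n=\lceil n^{s/30}\rceil$ equal cells. Let $\mathcal G$ be the union of those cells $J$ for which the event $\{\chi_t=1,\,Y_{t-1}\in J\}$ has relative frequency at least $k_n^{-2}$ among $L<t\le n_0$.

## 3 ASYMPTOTIC THEORY FOR A KNOWN INNOVATION DENSITY

The limit law involves the following quantities:

$$\begin{aligned}
D_{kl}(\omega)&=\int e^{i\omega x}(q_kp_l-q_lp_k)(x)\,dx,\\
H_{kl,t}(\omega)&=e^{i\omega X_t}\{Z_{kt}p_l(X_t)-Z_{lt}p_k(X_t)\}.
\end{aligned}$$

Let $H^c_t$ be defined like $H_t$, with each $p_k(x)$ replaced by $(2\pi)^{-1}\int c(\omega-\lambda)e^{-i\lambda x}\widetilde p_k(\lambda)\,d\lambda$. Put

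$$\psi_t=I_t\big[\{Y_{t+1}^2-g(Y_t)\}H_t-\beta Y_t^2H_t^c\big],\qquad U_t=\langle\psi_t,D\rangle/\|D\|^2. \tag{12}$$

**THEOREM 1** *Assume Conditions (A) and (B), under which $g$ need not be continuous anywhere. Let $0<\rho<1/(2d+2)$, with $d$ as in (B). Then $D\ne0$, and $n^{1/2}(\widehat\beta_{LS}-\beta)$ converges in distribution to $N(0,\Sigma_{LS})$, where*

$$\Sigma_{LS}=EU_0^2+2EU_0U_1\in(0,\infty).$$

If $g$ is constant, $\beta$ is not identified, so a uniform result must keep the volatility away from being constant. For normal innovations and bounded $g$, no other restriction on the shape of $g$ is needed.

**THEOREM 2** *Let $\xi_t$ be standard normal and $0<\rho<1/2$. Fix $0<\beta_1\le\beta_2<1$, $0<c_0<C_0$ and $c_1>0$. Let $\mathcal C$ consist of all pairs $(\beta,g)$ with $\beta_1\le\beta\le\beta_2$, $g$ Borel, $c_0\le g\le C_0$ and $\mathrm{Var}(\sigma_t^2)\ge c_1$. There is a constant $C$ such that, for all $z>0$,*

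$$\limsup_{n\to\infty}\ \sup_{(\beta,g)\in\mathcal C}P\big(n^{1/2}|\widehat\beta_{LS}-\beta|>z\big)\le C/z.$$

For every $n$, this class contains functions that oscillate on a scale much finer than the spacing of the data.

## 4 EXAMPLES FROM FINANCIAL TIME SERIES

Condition A(i) allows any nonconstant $g$ between a positive constant and the news impact function of a strictly stationary, possibly asymmetric, GARCH(1,1) model with the same $\beta$. This includes integrated GARCH, whose returns have infinite variance. It also includes threshold models with an unknown, even infinite, number of jumps.

The usual innovation laws satisfy A(ii), A(iii) and (B) with $d=0$. For the normal law,

$$c(\lambda)=\frac1{1+2i\lambda},$$

and (5) is a form of Stein's identity. For the standardized Student law with $\nu>4$ degrees of freedom,

$$c(\lambda)=\frac{\nu-1}{\nu-2}\cdot\frac1{1+2i\lambda}-\frac1{\nu-2}.$$

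For the generalized error law with shape $a>0$, $c(\lambda)$ is proportional to $\Gamma\{(1+2i\lambda)/a\}/\Gamma\{(3+2i\lambda)/a\}$, which is bounded. In all three cases any $0<\rho<1/2$ may be used, including the customary $\rho=1/5$.

Knowledge of $f$ matters for the first method. Suppose the innovations are Student but the normal $c(\lambda)$ is used. The constant $-1/(\nu-2)$ contributes a multiple of $e^xp_k(x)$ to $q_k$, which cancels in (4). Hence $\widehat\beta_{LS}$ converges to $\beta(\nu-1)/(\nu-2)$. The linear link thus confounds persistence with kurtosis, and this is why the second method uses the nonlinear link (8).

## 5 ASYMPTOTICS FOR AN UNKNOWN INNOVATION DENSITY

Write $\|\cdot\|_q$ for the $L^q(P)$ norm. We say that a pilot has *exponent* $\delta\in(0,1/2]$ if there are constants $C_q$ such that, with probability tending to one,

$$|\bar\beta-\beta|\le n^{-\delta},\qquad P(S_t=0)\le n^{-\delta},\qquad\|S_tu_t\|_q\le C_qn^{-\delta}\quad\text{for all }q\ge1. \tag{13}$$

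The probability and the norms inside (13) are computed with the pilot held fixed.

**THEOREM 3** *Under Conditions (A) and (C), the pilot of Section 2.3 has exponent $\delta=s^3/240$.*

**THEOREM 4** *Assume Conditions (A) and (C), with $f$ unknown, and let the pilot have exponent $\delta$. Choose $R\ge\max\{2,1/(2\delta)\}$ and $0<\rho<\delta/(16R+16)$. Then $n^{1/2}(\widehat\beta_{EIV}-\beta)$ converges in distribution to $N(0,\Sigma_{EIV})$, where*

$$\Sigma_{EIV}=EU_0^2+2EU_0U_1\in(0,\infty)$$

*and $U_t$ is now given by (24).*

Together the two theorems give, for every $s\in(0,1]$, a root-$n$ asymptotically normal estimator whose definition depends on $s$ alone. No rank condition is assumed. We prove that $\beta$ and the $R-1$ error moments are locally identified for every $R$ and every admissible $f$, the normal density included.

## 6 DISCUSSION

The cancellation observed by Carroll, Härdle and Mammen (1999) concerns the leading bias term. With independent innovations it can be made exact when their density is known and satisfies (B). When the density is unknown, it can be carried to any finite order.

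The returns are strongly mixing by Lemma 1, and both limit laws are continuous. Subsampling with blocks of length $l_n\to\infty$, $l_n/n\to0$, therefore gives pointwise asymptotically valid confidence intervals (Politis and Romano, 1994, Theorem 3.1).

We make no claim of efficiency, and $\Sigma_{EIV}$ depends on $R$. The constants in Theorems 3 and 4 were chosen for a short proof and are far too conservative for practical use. Both methods rely on independence of the innovations. We have not settled whether the parametric rate survives when $f$ is unknown and $g$ is at the same time merely measurable.

## 7 APPENDIX

### 7.1 Assumptions

In a solution of (1), $\xi_t$ is understood to be independent of $\{\sigma_j,Y_{j-1}:j\le t\}$.

**Condition A**

(i) $0<\beta<1$. The function $g$ is Borel, is not almost everywhere constant, and satisfies $0<c_0\le g(y)\le C_0+\alpha(y)$. Here $\alpha(y)=\alpha_\pm y^2$ for $\pm y\ge0$, with $\alpha_\pm\ge0$ and $E\log\{\beta+\alpha(\xi_t)\}<0$.

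(ii) The density $f$ is bounded, continuous and positive, $E\xi_t^2=1$, and $E|\xi_t|^{2r}<\infty$ for some $r\in(2,3]$.

(iii) The functions $\varphi_\pm$ are infinitely differentiable, and all their derivatives are integrable.

**Condition B** The density $f$ is known. The denominator of $c(\lambda)$ has no real zero, and $|c(\lambda)|\le C(1+|\lambda|)^d$ for some $d\ge0$.

**Condition C** For a known $s\in(0,1]$ and some constant $C$, we have $E\sigma_t^{2s}<\infty$ and

$$|g(y)-g(y')|\le C(1+y^2+y'^2)\,|y-y'|^s\quad\text{for all }y,y'.$$

Under (A), the Hölder bound for one $s$ implies it for all smaller $s$, and the moment bound holds for all small $s$ by Lemma 1. Also, $\epsilon_t$ has all moments, $\varphi_\pm$ is bounded and vanishes at infinity, and $\widetilde\varphi_\pm$ decays faster than any power. We write $f_\sigma(y)=\sigma^{-1}f(y/\sigma)$.

### 7.2 Three Lemmas

**LEMMA 1** *Under (A), model (1) has a strictly stationary solution, unique in law. It satisfies (2) and $E\sigma_t^{2p}<\infty$ for some $p>0$. The process $(Y_t)$ is absolutely regular at a geometric rate.*

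*Proof.* Choose $p\in(0,1]$ with $\varrho=E\{\beta+\alpha(\xi_t)\}^p<1$. The Markov chain $\sigma_t^2$ on $[c_0,\infty)$ satisfies

$$E(\sigma_{t+1}^{2p}\mid\sigma_t)\le\varrho\,\sigma_t^{2p}+C_0^p.$$

It is Feller, because $\sigma\mapsto f_\sigma$ is continuous in $L^1$. Hence an invariant law exists, and every invariant law has $E\sigma_t^{2p}<\infty$. Iterating (1) gives (2).

For mixing we use stepwise maximal coupling of the returns, as in Doukhan and Neumann (2019). The total variation distance between $f_\sigma$ and $f_{\sigma'}$ is a continuous function of $\sigma/\sigma'$ that is less than one. By A(iii) it is at most $C|\sigma^2-\sigma'^2|$.

For two coupled copies let $V_t=\sigma_t^{2p}+\sigma_t'^{2p}$. By the drift inequality, $EV_t\le V_0+C$. Moreover, the hitting time $\tau_0$ of a sufficiently large level set $\mathcal K$ of $V$ satisfies $Ez^{2\tau_0}\le CV_0$ for some $z>1$, so that $Ez^{\tau_0}\le CV_0^{1/2}$.

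Start in $\mathcal K$, and let $\tau_1$ be the first time the returns differ. Up to that time $|\sigma_j^2-\sigma_j'^2|\le C\beta^j$. Therefore $P(\tau_1=j)\le C\beta^j$ and $P(\tau_1=\infty)\ge\pi_0>0$, uniformly on $\mathcal K$. Let $\tau_2$ be the first visit to $\mathcal K$ after $\tau_1$. For $z>1$ close to one, the Cauchy–Schwarz inequality gives

$$E(z^{\tau_2};\tau_1<\infty)\le C\sum_jz^{j+1}\{P(\tau_1=j)\,EV_{j+1}\}^{1/2}\le C'.$$

By Hölder's inequality, $E(z^{a\tau_2};\tau_1<\infty)\le C'^a(1-\pi_0)^{1-a}$, which is less than one for small $a>0$. Summing over the number of failed attempts shows that, from any start, the last time $\tau^*$ at which the returns differ satisfies $Ez^{a\tau^*}\le CV_0$. Starting one copy from an invariant law gives uniqueness and geometric absolute regularity. ∎

Davydov's inequality (Bosq, 1996, Corollary 1.1) now shows that, for any function $G_t$ of $Y_{t+1},\ldots,Y_{t-j}$ with $j\ge1$, and any $q>2$,

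$$\|(\mathbb P_n-E)G_t\|_2\le C_q\,(j/n)^{1/2}\|G_t\|_q. \tag{14}$$

The next lemma replaces moment conditions on the returns.

**LEMMA 2** *Assume (A). Let $j\ge6$, $T\ge1$ and $\chi=\mathbf 1(|Y_{t-1}|,\ldots,|Y_{t-j}|\le T)$. Each of $\sigma_{t-j}^2$, $\sigma_t^2$, $Y_t^2$, $g(Y_t)$ and $Y_{t+1}^2$, when multiplied by $\chi$, has $L^r$ norm at most $CT^2$.*

*Proof.* Since $f$ is bounded and $\sigma_{t-j+l}^2\ge\beta^l\sigma_{t-j}^2$, six successive conditionings give $E(\chi\mid\mathcal F_{t-j-1})\le C(T/\sigma_{t-j})^6$. Thus $\|\chi\sigma_{t-j}^2\|_3\le CT^2$. On $\{\chi=1\}$ we have $\sigma_t^2\le CT^2+\sigma_{t-j}^2$. The other bounds follow from A(i) and A(ii). ∎

**LEMMA 3** *Assume (A). Let $U_t$ be a fixed square integrable real function of $Y_{t+1},Y_t,\ldots$ with $E(U_t\mid\mathcal F_{t-1})=0$. Put*

$$\zeta_t=U_{t-1}-E(U_{t-1}\mid\mathcal F_{t-1})+E(U_t\mid\mathcal F_t).$$

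*Then $n^{1/2}\mathbb P_nU_t$ is asymptotically normal with mean zero and variance $E\zeta_t^2=EU_0^2+2EU_0U_1$.*

*Proof.* The $\zeta_t$ are stationary ergodic martingale differences, and $\sum_t(U_t-\zeta_t)$ telescopes. Apply the central limit theorem of Billingsley (1961). The variance formula follows by expanding the square. ∎

### 7.3 Proof of Theorem 1

Put $\widehat w_k=\widehat a_k-\beta\widehat q_k$. By (3) and (5) its mean is $\widetilde w_k$, where $w_k=g_+p_k$. By (14) and Lemma 2,

$$\begin{aligned}
\|\widehat p_k(\lambda)-\widetilde p_k(\lambda)\|_2&\le Ck\,n^{-1/2},\\
\|\widehat w_k(\lambda)-\widetilde w_k(\lambda)\|_2+\|\widehat q_k(\lambda)-\widetilde q_k(\lambda)\|_2&\le Ck^3(1+|\lambda|)^dn^{-1/2}.
\end{aligned} \tag{15}$$

Also $|\widetilde p_k|\le|\widetilde\varphi|$ and $|\widetilde w_k|+|\widetilde q_k|\le Ck^2$. Polynomials in $k$, $l$ and $|\omega|$ have finite norm, so such factors do no harm.

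The array $\widehat N-\beta\widehat D$ is (6) with $\widehat w$ in place of $\widehat a$. Write each factor of $\widehat w_k(\omega-\lambda)\widehat p_l(\lambda)$ as its mean plus a centered term, and do the same with $k$ and $l$ interchanged. There are four kinds of terms.

(a) *Two means.* Since $\widetilde\varphi$ decays rapidly, $\kappa(h\lambda)$ can be removed at a cost smaller than any power of $h$. What remains is $\int e^{i\omega x}g_+(p_kp_l-p_lp_k)\,dx=0$.

(b) *Two centered terms.* For fixed $\lambda$, one factor depends on $(k,\omega)$ and the other on $l$, so the norm of the product is the product of the norms. By the Cauchy–Schwarz inequality and (15), the integral has expected norm $O(h^{-d-1}/n)=o(n^{-1/2})$.

(c) *Centered $\widehat w$.* Remove $\kappa$ as in (a). Fourier inversion gives

$$(\mathbb P_n-E)\{I_t(Y_{t+1}^2H_t-\beta Y_t^2H^c_t)\}.$$

(d) *Centered $\widehat p_l$.* This term is $(\mathbb P_n-E)\{Z_{lt}I_t(K_h*G)(X_t)\}$, where $G(x)=e^{i\omega x}w_k(x)$. By Lemma 2,

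$$\int|G|^r\,dx\le\|\varphi\|_\infty^{r-1}E\{Z_{kt}g(Y_t)^r\}\le Ck^{2r}.$$

Thus $K_h*G-G$ tends to zero in $L^r(dx)$, with norm at most $Ck^2$. As $X_t$ has a bounded density, (14) and dominated convergence let us replace $K_h*G$ by $G$, with an error of expected norm $o(n^{-1/2})$. The two terms of this kind sum to $-(\mathbb P_n-E)\{I_tg(Y_t)H_t\}$.

By (1) and (5), $E(\psi_t\mid\mathcal F_{t-1})=0$, and $E\|\psi_t\|^2<\infty$ by Lemma 2. The $\psi_t$ are therefore uncorrelated beyond lag one, and the entries of $\mathbb P_n\psi_t$ with $\max(k,l)>\log n$ contribute $o(n^{-1/2})$ to its expected norm. Splitting $\widehat D$ in the same way and using (15) directly, we obtain

$$E\|\widehat N-\beta\widehat D-\mathbb P_n\psi_t\|=o(n^{-1/2}),\qquad E\|\widehat D-D\|=O(h^{-d-1}n^{-1/2})=o(1). \tag{16}$$

Next suppose that $D=0$. With primes denoting an independent copy of the process, continuity in $\omega$ gives

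$$0=D_{kl}(0)=E\Big\{Z_{kt}Z'_{lt}(\sigma_t^2-\sigma_t'^2)\int\varphi(x-v_t)\varphi(x-v_t')\,dx\Big\}\quad\text{for all }k,l.$$

The events $\{Z_{kt}=1\}$ are closed under intersection and generate $\mathcal F_{t-1}$, and the integral is positive. Apply the monotone class theorem on each set where the six latest returns of both copies lie in $(-j,j]$. It gives $\sigma_t=\sigma_t'$ almost surely. Then $g(Y_t)$ is constant, which contradicts A(i) because $f>0$.

Hence $D\neq0$, and (16) yields $\widehat\beta_{LS}-\beta=\mathbb P_nU_t+o_P(n^{-1/2})$. Lemma 3 gives the normal limit.

Finally, put $\mathcal H_t=I_t\langle H_t,D\rangle/\|D\|^2$. Since $E(\sigma_t^2I_tH_t)=D$, we have $E(\sigma_t^2\mathcal H_t)=1$. On $\{\xi_t<0\}$,

$$\zeta_t=\sigma_t^2(\xi_t^2-1)\mathcal H_{t-1},$$

which is nonzero with positive probability. So $\Sigma_{LS}>0$. ∎

### 7.4 Proof of Theorem 2

The constants in Lemmas 1 and 2 can be chosen uniformly on $\mathcal C$. So can all bounds in Section 7.3, except that the error in (d) is uniformly only $O(n^{-1/2})$. Hence, uniformly on $\mathcal C$,

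$$E\|\widehat N-\beta\widehat D\|\le Cn^{-1/2},\qquad E\|\widehat D-D\|\to0.$$

Since $|\widehat\beta_{LS}-\beta|\le\|\widehat N-\beta\widehat D\|/\|\widehat D\|$, it suffices to show that $\inf_{\mathcal C}\|D\|>0$.

Suppose that $\|D\|\to0$ along a sequence in $\mathcal C$, and put $G_t=g(Y_t)$. By tightness, we may pass to a subsequence along which $\beta$ converges, the law of $(Y_t,G_t)_{t\in\mathbb Z}$ converges weakly, and $\Phi(dy)\,\delta_{g(y)}(dG)$ converges weakly to some $\Phi(dy)\,\Pi(y,dG)$.

The variable $\sigma_t^2=\sum_j\beta^{j-1}G_{t-j}$ is a continuous function of $\beta$ and the path, with values in a fixed compact subset of $(0,\infty)$. There $\sigma\mapsto f_\sigma$ is uniformly continuous in $L^1$. Consequently, in the limit process the law of $(Y_t,G_t)$ given the past is $f_{\sigma_t}(y)\,dy\,\Pi(y,dG)$, and $\mathrm{Var}(\sigma_t^2)\ge c_1$. This limit may be a stochastic volatility model, so the argument of Section 7.3 does not apply to it.

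The boundaries of the rectangles are null sets for the limit. Thus $p_k$ and $q_k$ converge pointwise, with an integrable majorant, and the limit has $D=0$. That is, $q_kp_l=q_lp_k$ for all $k,l$.

Return to the scale $y>0$. Put $P_Z(y)=E\{Zf_{\sigma_t}(y)\}$ and $Q_Z(y)=E\{Z\sigma_t^2f_{\sigma_t}(y)\}$. Letting $Z_{lt}$ increase to $1$, we get $Q_ZP_1=Q_1P_Z$ for each $Z=Z_{kt}$. For the normal density, $Q_Z'(y)=-yP_Z(y)$. So $Q_Z/Q_1$ is constant, and it follows that $P_Z=(EZ)P_1$. Now $P_Z$ is a Laplace transform in $y^2$, and it determines the measure $E(Z;\sigma_t\in\cdot)$. Hence $\sigma_t$ is independent of the past returns.

In particular, $\sigma_{t+1}^2=G_t+\beta\sigma_t^2$ is independent of $Y_t$. For almost every $y$ and all complex $z$, therefore,

$$E(e^{z\sigma_t^2})\;Ef_{\sigma_t}(y)=\int e^{zG}\,\Pi(y,dG)\cdot E\{e^{z\beta\sigma_t^2}f_{\sigma_t}(y)\}.$$

The last factor is an entire function of exponential type. It is not of the form $e^{a+bz}$, because $\sigma_t$ is not constant. By Hadamard's factorization theorem it has a zero, which must be one of the countably many zeros of $E(e^{z\sigma_t^2})$.

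So for some $z_0$, the function $y\mapsto E\{e^{z_0\beta\sigma_t^2}f_{\sigma_t}(y)\}$ vanishes on a set of positive measure. It is analytic, and so it vanishes identically. By uniqueness of Laplace transforms, the complex measure $E(e^{z_0\beta\sigma_t^2};\sigma_t\in\cdot)$ is zero, which is impossible. ∎

### 7.5 Proof of Theorem 3

For large $n$, the pair $(\beta,g)$ is admissible in (11). Put $s_t=\sum_{j\le L}b^{j-1}G(Y_{t-j})$. The pilot minimizes the average of $\chi_t(s_t^2-2Y_t^2s_t)$. Its expectation is $E\chi_t(\sigma_t^2-s_t)^2$ minus a constant, which is finite by Lemma 2.

Approximate $G$ by a step function on $k=\lceil n^{1/6}\rceil$ equal intervals. Uniformly in $(b,G)$, this changes the average and its expectation by $O_P(L^2T^7k^{-s})$. For step functions, the centered average is a linear combination of $O(L^2k^2)$ fixed centered averages. By (14) and Lemma 2 it is uniformly $O_P\{L^2k^2T^6(L/n_0)^{1/2}\}$. Both errors are $o_P(T^8n^{-s/6})$.

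At $(\beta,g)$, Lemma 2 gives $E\chi_t(\sigma_t^2-s_t)^2\le C\beta^{2L}T^4$. Let $\Delta_t$ be $\sigma_t^2-s_t$ evaluated at $(\bar\beta,\bar g)$. With probability tending to one,

$$E(\chi_t\Delta_t^2)\le T^8n^{-s/6}. \tag{17}$$

By (14) we may also assume that all cell frequencies are within $k_n^{-2}/2$ of their probabilities. Fix a pilot with these two properties. Since $k_n\ge k_n^s\ge T^8$, for large $n$,

$$P(S_t=0)\le L\{P(\chi_t=0)+2/k_n\}\le L(CLT^{-2s}+2/k_n)\le T^{-s}=n^{-\delta}.$$

Put $w=g-\bar g$. Its oscillation on a cell is at most $2T^3(2T/k_n)^s\le4T^{-4}$. Let $J_0$ be the cell containing zero, let $y$ lie in a cell $J\subset\mathcal G$, and put $a=\{|w(y)-w(0)|-8T^{-4}\}_+$. Consider the event

$$\mathcal E=\{|Y_{t-2}|,\ldots,|Y_{t-L}|\le T,\ \beta^{L-1}\sigma_{t-L}^2\le1\}\in\mathcal F_{t-2}.$$

On $\mathcal E$ we have $\sigma_{t-1}\le CT$, so $P(Y_{t-1}\in J_0\mid\mathcal F_{t-2})\ge1/(Ck_n)$. The last restriction in $\mathcal E$ fails with probability smaller than any power of $1/n$, so $P(\mathcal E,\,Y_{t-1}\in J)\ge k_n^{-2}/4$.

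We can write $\Delta_t=w(Y_{t-1})+V$ with $V$ measurable for $\mathcal F_{t-2}$. For $y'\in J$ and $y''\in J_0$,

$$\{w(y')+V\}^2+\{w(y'')+V\}^2\ge a^2/2.$$

Integrate $y'$ over $J$ and $y''$ over $J_0$ against the conditional law of $Y_{t-1}$, and take expectations over $\mathcal E$. With (17), this gives

$$a^2\le Ck_n^3E(\chi_t\Delta_t^2)\le CT^8n^{-s/15}\le CT^{-8}.$$

Thus $\sup_{\mathcal G}|w-w(0)|\le CT^{-4}$.

On $\{S_tS_{t+1}=1\}$,

$$(\beta-\bar\beta)\sigma_t^2+w(0)=\Delta_{t+1}-\bar\beta\Delta_t-\{w(Y_t)-w(0)\}-\bar\beta^L\bar g(Y_{t-L}).$$

Since $\bar\beta^L\le\exp\{-(\log n)^{3/2}\}$, the right side has $L^2$ norm $O(T^{-4})$ on this event, whose probability tends to one. As $\sigma_t^2$ is not constant, it has positive probability in two disjoint compact intervals. The affine function on the left is then $O(T^{-4})$ at a point of each interval. Hence

$$|\bar\beta-\beta|+\sup_{\mathcal G}|w|\le CT^{-4}.$$

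On $\{S_t=1\}$ it follows that $e^{\bar v_t}\ge c_0/2$ and $|\Delta_t|\le CL^2T^{-2}+\beta^L\sigma_{t-L}^2$. Therefore

$$|u_t|\le\log(1+2|\Delta_t|/c_0)\le CT^{-1}+C_q(\beta^L\sigma_{t-L}^2)^{s/q}.$$

Since $E\sigma_t^{2s}<\infty$, this proves (13). ∎

### 7.6 Proof of Theorem 4

The pilot sample and the observations used in (10) are separated by $L$ periods. By Lemma 1, their joint law is within $o(1)$ of the product law in total variation. It is thus enough to treat an arbitrary deterministic sequence of pilots satisfying (13). We suppress the sign $\pm$. All derivatives of $F_b(v)$ in $(b,v)$ are bounded for $b$ near $\beta$ or $1$.

*Step 1: the bias.* Let $\pi_n=P(S_t=1)$ and $\mu=E(u_t\mid S_t=1)$. Put

$$u_t^*=u_t-\mu,\qquad v_t^*=v_t-\mu,\qquad\epsilon_t^*=\epsilon_t+\mu.$$

Then $W_t=u_t^*+\epsilon_t^*$, $X_t=v_t^*+\epsilon_t^*$ and $e^{v^*_{t+1}}=e^{-\mu}g(Y_t)+\beta e^{v_t^*}$. So this rescaling leaves $\beta$ unchanged. Define

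$$m^{(n)}(z)=[E(e^{zu_t^*}\mid S_t=1)]_R,\qquad M^{(n)}(z)=[E(S_te^{zW_t})]_R,$$

with expectations taken coefficientwise. The polynomial $m^{(n)}$ has no linear term, and its $j$th coefficient is $O(n^{-j\delta})$. Let $\theta^{(n)}=(\beta,m_2^{(n)},\ldots,m_R^{(n)})$. Steps 1 and 2 evaluate (10) at $(\theta^{(n)},M^{(n)})$.

By independence, $M^{(n)}=[\pi_nm^{(n)}Ee^{z\epsilon_t^*}]_R$. On $\{S_t=1\}$, the series in (9) therefore has conditional mean $\pi_n^{-1}[e^{zu_t^*}]_R$. By Taylor's theorem,

$$\big|\pi_nE(\mathcal D_tF\mid\mathcal F_{t-1})-F(v_t^*)\big|\le\|F^{(R+1)}\|_\infty|u_t^*|^{R+1}. \tag{18}$$

Put $\eta_n=n^{-(R+1)\delta}\le n^{-1/2-\delta}$, and

$$\gamma^*(x)=\mathbf 1(\pm e^{x/2}\in\mathcal G)\exp\{-e^{-\mu}g_\pm(x)\},\qquad Q^*_\tau(x)=E\{S_te^{i\tau\bar v_t}F_\beta(v_t^*)\varphi(x-v_t)\}.$$

Note that $S_tS_{t+1}=S_t\mathbf 1(Y_t\in\mathcal G)$. Uniformly in $\tau$, $\omega$ and $|\lambda|\le1/h$,

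$$\begin{aligned}
\pi_nE\widehat A_\tau(\omega)&=\int e^{i\omega x}\gamma^*(x)Q_\tau^*(x)\,dx+O(\eta_n),\\
\pi_nE\widehat B_\tau(\lambda)&=E\{S_te^{i\tau\bar v_t}F_\beta(v_t^*)e^{i\lambda v_t^*}\}+O(h^{-R-1}\eta_n),\\
\pi_n^{-1}E\widehat C(\lambda)&=E(I_te^{i\lambda\epsilon_t^*})+O(h^{-R-1}\eta_n).
\end{aligned}$$

The first two lines follow from (18). For the third, use $E(e^{i\lambda u_t^*}\mid S_t=1)=m^{(n)}(i\lambda)+O(h^{-R-1}\eta_n)$. The polynomial $m^{(n)}[1/m^{(n)}]_R-1$ has only terms of degree $j>R$, with coefficients $O(n^{-j\delta})$, and $1/h\le n^\delta$.

The product of the main terms in the last two lines is $\widetilde{Q^*_\tau}(\lambda)$, whose modulus is at most $|\widetilde\varphi(\lambda)|$. Thus, when all three factors in (10) are replaced by their means, we may remove $\kappa$ from the main term and obtain

$$\pi_n^{-1}\int e^{i\omega x}\gamma^*\,(Q_\tau^*Q_0^*-Q_0^*Q_\tau^*)\,dx+O(h^{-R-2}\eta_n)=o(n^{-1/2}).$$

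*Step 2: the stochastic terms.* The *oracle* version of a summand is obtained by setting $S_t=1$, $\bar v_t=v_t$ and $W_t=\epsilon_t$. Unless stated otherwise, it is evaluated at $\theta^0=(\beta,0,\ldots,0)$ and $M^0=[Ee^{z\epsilon_t}]_R$. Let $\mathcal D_t^0$ be the oracle version of $\mathcal D_t$.

The summands of $\widehat A$, $\widehat B$ and $\widehat C$, and their oracle versions, have $L^8$ norms at most $C$, $C(1+|\lambda|)^R$ and $C(1+|\lambda|)^R$, respectively. The last bound holds surely. By (13) and Hölder's inequality, each summand differs from its oracle version in $L^4$ by at most the corresponding bound times $(1+|\tau|+|\lambda|)n^{-\delta/8}$.

Truncating (2) at lag $L$ changes $v_t$ by less than any power of $1/n$ in every $L^q$, as at the end of Section 7.5. So (14) applies to all these variables with $j=L$, up to negligible errors.

Write each factor in (10) as its mean plus a centered average. For fixed $\lambda$, the factors of each product depend on disjoint subsets of $\{\tau,\omega\}$, so their norms multiply. Terms with two or three centered factors therefore have expected norm $O(h^{-2R-1}L/n)$. In terms with one centered factor, passing to the oracle versions costs $O\{h^{-2R-2}n^{-\delta/8}(L/n)^{1/2}\}$. Both errors are $o(n^{-1/2})$ by the choice of $\rho$.

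To evaluate the remaining terms, put $\gamma=e^{-g_\pm}$ and

$$\begin{aligned}
k(x,v)&=F_\beta(v)\varphi(x-v), & Q_\tau(x)&=E\{e^{i\tau v_t}k(x,v_t)\},\\
H(x,v)&=e^{i\omega x}\{e^{i\tau v}Q_0(x)-Q_\tau(x)\}, & J_t(v)&=\int H(x,v_t)\gamma(x)k(x,v)\,dx,
\end{aligned}$$

$$\Gamma(x)=E\{F_\beta(v_t)\gamma(v_t+x)H(v_t+x,v_t)\}.$$

By construction,

$$E\{H(x,v_t)k(x,v_t)\}=0\quad\text{for every }x. \tag{19}$$

The oracle mean of $\widehat A_\tau$ is the Fourier transform of $\gamma Q_\tau$. That of $\widehat C$ is $\widetilde\varphi$, and its product with the oracle mean of $\widehat B_\tau$ is $\widetilde Q_\tau$. In the terms with centered $\widehat A$ or $\widehat B$, the factor $\widetilde\varphi$ allows us to remove $\kappa$. By Fourier inversion, the terms with centered $\widehat A$, $\widehat B$ and $\widehat C$ are then the centered averages of

$$I_tH(X_t,v_t)\mathcal D^0_{t+1}F_1,\qquad-\mathcal D_t^0J_t,\qquad-I_t(K_h*\Gamma)(\epsilon_t).$$

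The last variables are i.i.d. The function $\Gamma$ is continuous and is bounded uniformly in $(\tau,\omega)$. So $K_h*\Gamma$ may be replaced by $\Gamma$, with error $o_P(n^{-1/2})$.

*Step 3: linearization in the parameters.* Let $\Psi(\theta,M)$ be (10) with $\kappa=1$ and with the oracle means at $(\theta,M)$ in place of the averages. The comparisons of Step 2 apply also to the derivatives of the summands in $(\theta,M)$. Hence the first derivatives of $\widehat\Psi$ at $(\theta^0,M^0)$ converge in probability to those of $\Psi$. Denote the latter by $\dot\Psi$ for $\theta$, and by $\Psi_j$ for $M_j$.

On a fixed small neighborhood of $(\theta^0,M^0)$, the second derivatives of $\widehat\Psi$ have norm at most

$$O_P(1)\sum_\pm\int_{|\lambda|\le1/h}(1+|\lambda|)^{2R}\,\big|\mathbb P_n(S_tI_te^{i\lambda W_t})\big|\,d\lambda.$$

This is $O_P(1)$, because the average differs from $\widetilde\varphi(\lambda)$ by $O\{(1+|\lambda|)n^{-\delta/8}\}$ in $L^1$. Also, by (13) and (14),

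$$\widehat M_j-M_j^{(n)}=(\mathbb P_n-E)\epsilon_t^j/j!+o_P(n^{-1/2}).$$

In this proof, define

$$\psi_t=I_tH(X_t,v_t)\mathcal D^0_{t+1}F_1-\mathcal D_t^0J_t-I_t\Gamma(\epsilon_t)+\sum_{j=1}^R\Psi_j\,(\epsilon_t^j-E\epsilon_t^j)/j!. \tag{20}$$

It is square integrable. Since $E(\mathcal D_t^0F\mid\mathcal F_{t-1})=F(v_t)$, the first term and $\mathcal D_t^0J_t$ both have conditional mean $J_t(v_t)$ given $\mathcal F_{t-1}$. By (19), $E\{I_t\Gamma(\epsilon_t)\}=0$. So $E(\psi_t\mid\mathcal F_{t-1})=0$.

Combining the three steps, uniformly over the ball that defines $\widehat\theta$,

$$\widehat\Psi(\theta,\widehat M)=\mathbb P_n\psi_t+\dot\Psi\,(\theta-\theta^{(n)})+o_P(n^{-1/2}+|\theta-\theta^{(n)}|). \tag{21}$$

*Step 4: $\dot\Psi$ is injective.* Write $\partial=\partial/\partial v$. At $M=M^0$ and general $m$, the oracle operator applied to $F$ has conditional mean $\{m(\partial)F\}(v_t)$. Therefore

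$$\Psi(\theta,M^0)=\int e^{i\omega x}\{\mathcal A_\tau(x)\mathcal B_0(x)-\mathcal A_0(x)\mathcal B_\tau(x)\}\,dx,$$

where

$$\begin{aligned}
\mathcal A_\tau(x)&=E\Big[e^{i\tau v_t}\varphi(x-v_t)\,\{m(\partial)F_1\}\big(\log\{g_\pm(x)+\beta e^{v_t}\}\big)\Big],\\
\mathcal B_\tau(x)&=E\Big[e^{i\tau v_t}\,m(\partial)\big\{F_b(v)\,[1/m]_R(\partial)\varphi(x-v)\big\}\big|_{v=v_t}\Big].
\end{aligned}$$

At $\theta^0$ these equal $\gamma Q_\tau$ and $Q_\tau$.

Take a direction $\dot\theta=(\dot b,\dot m_2,\ldots,\dot m_R)$ and put $\dot m(z)=\sum_j\dot m_jz^j$. Define the polynomial $P$ by $\dot m(\partial)F_1(v)=P(e^v)F_1(v)$. Differentiation gives

$$\dot\Psi\dot\theta=\int\gamma(x)\,E\{H(x,v_t)k(x,v_t)\Lambda(x,v_t)\}\,dx, \tag{22}$$

where

$$\Lambda(x,v)=P\{g_\pm(x)+\beta e^v\}+\dot b\,e^v-\frac{\dot m(\partial)k(x,v)-F_\beta(v)\,\dot m(\partial)\varphi(x-v)}{k(x,v)}.$$

Suppose $\dot\Psi\dot\theta=0$. By uniqueness of Fourier transforms in $\omega$ and continuity, for all $x$ and $\tau$,

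$$E(e^{i\tau v_t}k\Lambda)\,E(k)=E(k\Lambda)\,E(e^{i\tau v_t}k),$$

where $k$ and $\Lambda$ are evaluated at $(x,v_t)$. Uniqueness in $\tau$ and $k>0$ show that $\Lambda(x,\cdot)$ is constant on the support of $v_t$.

This support contains an open interval $\mathcal I$. Indeed, if $a$ is in the support of $\sigma_t^2$, then so is every point of $g(\mathbb R)+\beta a$, because $g$ is continuous and $f>0$. The set $g(\mathbb R)$ is a nondegenerate interval.

Assume $\dot m\neq0$, and let $d\ge2$ be its degree. Then $P$ has degree $d$ and leading coefficient $(-1)^d\dot m_d$. By Leibniz's rule, the fraction in $\Lambda$ equals

$$\sum_{j=1}^d\frac1{j!}\,\frac{F_\beta^{(j)}(v)}{F_\beta(v)}\,\frac{\dot m^{(j)}(\partial)\varphi(x-v)}{\varphi(x-v)}.$$

Here $F_\beta^{(j)}/F_\beta$ is a polynomial in $e^v$ with leading term $(-\beta e^v)^j$ and no constant term. The terms in $e^{dv}$ therefore cancel in $\Lambda$, and we are left with

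$$\sum_{j=0}^{d-1}e^{jv}G_j(x)=\sum_{j=1}^{d-1}e^{jv}V_j(x-v),\qquad x\in\mathbb R,\ v\in\mathcal I. \tag{23}$$

The functions $V_j$ are smooth, and

$$G_{d-1}(x)=d(-1)^d\dot m_d\,\beta^{d-1}g_\pm(x)+\text{constant}.$$

Apply $\prod_{l=0}^{d-1}(\partial-l)$ to (23). The left side vanishes. In what remains, fix $y=x-v$ and vary $v\in\mathcal I$. Linear independence of the functions $e^{jv}$ gives, for each $j$,

$$\prod_{l=0}^{d-1}\Big(j-l-\frac{\partial}{\partial y}\Big)V_j(y)=0\quad\text{on }\mathbb R.$$

Thus $V_j(y)=\sum_{l=0}^{d-1}a_{jl}e^{(j-l)y}$. Substitute this in (23) and compare the coefficients of $e^{(d-1)v}$:

$$G_{d-1}(x)=\sum_{j=1}^{d-1}a_{j,d-1}\,e^{-(d-1-j)x}.$$

The left side is bounded as $x\to-\infty$, so it is constant. This holds for both signs, and $g$ is continuous at zero. Hence $g$ is constant, contrary to A(i).

So $\dot m=0$. Then $\Lambda=\dot be^v$ is constant on $\mathcal I$, and $\dot b=0$.

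*Step 5: the limit law.* The point $\theta^{(n)}$ is within $O(n^{-\delta})$ of the center of the ball, so $\|\widehat\Psi(\widehat\theta,\widehat M)\|\le\|\widehat\Psi(\theta^{(n)},\widehat M)\|$. By (21) and Step 4, $\widehat\theta-\theta^{(n)}=O_P(n^{-1/2})$.

The minimizer of the norm of the linear part of (21) also lies in the ball with probability tending to one. Comparing the criterion at this point and at $\widehat\theta$ gives

$$\widehat\theta-\theta^{(n)}=-(\dot\Psi^*\dot\Psi)^{-1}\dot\Psi^*\,\mathbb P_n\psi_t+o_P(n^{-1/2}),$$

where $\dot\Psi^*$ is the adjoint. Let $\ell$ be the first coordinate of the map $-(\dot\Psi^*\dot\Psi)^{-1}\dot\Psi^*$, and put

$$U_t=\ell(\psi_t). \tag{24}$$

Lemma 3 gives the normal limit. It does not depend on the sequence of pilots.

*Step 6: the variance is positive.* Let $H^\ell_\pm$ and $\Gamma^\ell_\pm$ result from applying the $\pm$ component of $\ell$ to $H$ and $\Gamma$. Given $\mathcal F_{t-1}$, the variable $\zeta_t$ of Lemma 3 is a polynomial in $\epsilon_t$ plus

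$$\sum_\pm I_t^\pm\big\{H_\pm^\ell(v_t+\epsilon_t,v_t)\,\gamma_\pm(v_t+\epsilon_t)F_\beta(v_t)-\Gamma_\pm^\ell(\epsilon_t)\big\}.$$

Each expression in braces is continuous in $\epsilon_t$ and tends to zero as $|\epsilon_t|\to\infty$. If $\zeta_t=0$ almost surely, then, since $\varphi_\pm>0$, the polynomial and both expressions in braces vanish identically. For each sign this means that, almost surely,

$$H^\ell(x,v_t)\gamma(x)F_\beta(v_t)=\Gamma^\ell(x-v_t)\quad\text{for all }x.$$

Multiply by $\varphi(x-v_t)$ and take expectations. By (19), the convolution of $\Gamma^\ell\varphi$ with the law of $v_t$ is zero. The variable $v_t$ is bounded below and has an exponential moment, so its characteristic function has only isolated zeros. Hence $\Gamma^\ell=0$, and $H^\ell(\cdot,v_t)=0$ almost surely.

By (22), this gives $\ell(\dot\Psi\dot\theta)=0$ for every $\dot\theta$. But $\ell(\dot\Psi\dot\theta)=-\dot b$ by the definition of $\ell$. This contradiction shows that $\Sigma_{EIV}>0$. ∎
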